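\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\title{Conditional Means for Validation and Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Scovel and Steinwart
that bounds the errors of their tests for \emph{validation} and
\emph{certification}. Their proof applies McDiarmid's inequality four times.
Ours compares the means of two functions on two events, and proves the
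concentration it needs from Taylor's formula and the Cauchy--Schwarz
inequality. It uses no exponential moments, no optimization over a parameter
and no coupling. The hypotheses and constants are unchanged, and both error
bounds come out strict. Remark \ref{rem_ss} compares the two proofs, and
Remark \ref{rem_marton} explains what we owe to Marton's entropy argument.
\end{abstract}

\section{Introduction}

To validate a model, or to certify a physical system, one must decide from
samples whether a measure of performance is likely to be large enough. Lucas,
Owhadi and Ortiz \cite{LOO} based such decisions on McDiarmid's inequality
\cite{McD}. Scovel and Steinwart \cite{SS} recast them as hypothesis tests,
and their main result \cite[Thm.~2.2]{SS} bounds the errors of both types. In
this paper we simplify its proof.

The setting is as follows. A real random variable $U$ measures performance,
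and a level $0<p<1$ is fixed. For thresholds $a'\le a$, the null hypothesis
and the alternative are
\[
 \cH_a:=\{U:\PR(U\ge a)\ge p\},\qquad \cK_{a'}:=\{U:\PR(U\ge a')<p\}.
\]
One observes a statistic with the same mean as $U$, such as a sample mean,
and accepts the null if the statistic reaches a value $b$ between $a'$ and
$a$.

Our argument runs as follows. Under the null, $U$ has mean at least $a$ on an
event of probability at least $p$. On the event of rejection, the statistic
has mean less than $b$. The unconditional means agree, so the two
conditionings together move the means by more than $a-b$. But only a rare
event can move a mean far, so rejection must be rare. To prove that only rare
events move means far, we average the indicator of the event over one
coordinate at a time. Each step changes the mean by an amount controlled by
the change in entropy, and both kinds of change telescope.

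Section \ref{sec_known} states the results and relates them to earlier work.
Section \ref{sec_proofs} contains the proofs, which rely on none of the works
cited.

\section{Testing with Known Diameters}
\label{sec_known}

Let $\cX=\cX^1\times\cdots\times\cX^m$ be a product of measurable spaces. All
functions and sets are assumed measurable. A \emph{$j$-line} is a subset of
$\cX$ obtained by fixing every coordinate except the $j$-th. For
$F:\cX\to\R$, let $D^F_j$ be the supremum of $F(x)-F(x')$ over pairs $x,x'$
on a common $j$-line. The \emph{McDiarmid diameter} of $F$ is
\[
 \cD_F:=\Bigl(\sum_{j=1}^m (D^F_j)^2\Bigr)^{1/2}.
\]
If it is finite then $F$ is bounded, since any two of its values differ by at
most $\sum_j D_j^F$. We write $\E(F\mid A):=\E(F1_A)/\PR(A)$. The following
known form of concentration is the one suited to the testing problem.

\begin{theorem}
\label{thm_conc}
Let $\PR=\mu_1\otimes\cdots\otimes\mu_m$ be a product probability measure on
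$\cX$, and let $\cD_F<\infty$. For every $A\subset\cX$ with $\PR(A)>0$,
\[
 \bigl|\E(F\mid A)-\E F\bigr|\le\frac{\cD_F}{\sqrt2}\sqrt{\log\PR(A)^{-1}}.
\]
\end{theorem}

Random vectors will always have independent components. This is also the
setting of \cite{SS}, where it enters through the product measure in
McDiarmid's inequality. Let $\cU_\cD$ consist of the variables $U=F(X)$ with
$X$ a random vector and $\cD_F\le\cD$, and put
$\cH^\cD_a:=\cH_a\cap\cU_\cD$ and $\cK^\cD_{a'}:=\cK_{a'}\cap\cU_\cD$. A test
$T$ equals $1$ when it accepts the null and $0$ when it rejects it. Its type
I error is $\theta_1(U):=\PR(T=0)$ for $U\in\cH^\cD_a$, and its type II error
is $\theta_2(U):=\PR(T=1)$ for $U\in\cK^\cD_{a'}$.

The main result is \cite[Thm.~2.2]{SS}, with $\theta_2(U)<\delta_2$ in place
of $\theta_2(U)\le\delta_2$.

\begin{theorem}
\label{thm_main}
Let $0<p,\delta_1,\delta_2<1$, let $\cD,\cD'>0$, and let $U\in\cU_\cD$. Let
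$Y$ be a random vector and $F'$ a real function with $\cD_{F'}\le\cD'$ and
$\E F'(Y)=\E U$. For $0<t<1$ put
\[
 r_t:=\frac{\cD}{\sqrt2}\sqrt{\log t^{-1}},\qquad
 r'_t:=\frac{\cD'}{\sqrt2}\sqrt{\log t^{-1}}.
\]
Suppose that $a-a'\ge r_p+r_{1-p}+r'_{\delta_1}+r'_{\delta_2}$, and take any
$b$ with
\begin{equation}
\label{eq_b}
 a'+r_{1-p}+r'_{\delta_2}\le b\le a-r_p-r'_{\delta_1}.
\end{equation}
Then the test of $\cH^\cD_a$ against $\cK^\cD_{a'}$ given by
\[
 T:=\begin{cases}1,&F'(Y)\ge b,\\ 0,&F'(Y)<b\end{cases}
\]
has errors $\theta_1(U)<\delta_1$ and $\theta_2(U)<\delta_2$.
\end{theorem}

The tests of \cite[Cors.~2.3 and 2.4]{SS} take $F'$ to be a sum of sample
means. In the next statement $k=1$ gives validation, and $k=2$ gives
certification, with $F_1$ the model and $F_2$ the system's deviation from it.

\begin{corollary}[Validation and Certification]
\label{cor_vc}
Let $U=F(X)$, where $F=F_1+\cdots+F_k$ and $\cD_F\le\cD$, and let $\cD_i>0$
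satisfy $\cD_{F_i}\le\cD_i$. Let $\langle F_i\rangle_{n_i}$ be the average of
$F_i$ over $n_i$ copies of $X$, all $n_1+\cdots+n_k$ copies being
independent. Then Theorem \ref{thm_main} applies with
\[
 F':=\sum_{i=1}^k\langle F_i\rangle_{n_i},\qquad
 \cD':=\Bigl(\sum_{i=1}^k\frac{\cD_i^2}{n_i}\Bigr)^{1/2}.
\]
\end{corollary}

\begin{remark}[Connection with McDiarmid \cite{McD}]
\label{rem_mcd}
Theorem \ref{thm_main}, already in its original form, contains McDiarmid's
inequality
\[
 \PR(F'-\E F'\ge r)\le e^{-2r^2/\cD'^2},\qquad r>0.
\]
Indeed, take $e^{-2r^2/\cD'^2}<\delta_2<1$, so that $r'_{\delta_2}<r$. Let
$U$ be the constant $\E F'$, and put $p=\delta_1=\frac12$, $b=\E F'+r$ and
$a'=b-r'_{\delta_2}-r_{1/2}$. For small $\cD$ we have $a'>\E F'$, hence
$U\in\cK^\cD_{a'}$, and (\ref{eq_b}) holds for large $a$. The theorem gives
$\PR(F'\ge b)\le\delta_2$, and we let $\delta_2$ decrease to
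$e^{-2r^2/\cD'^2}$. Citing McDiarmid's inequality therefore leaves out the
main work, and a comparison of proofs should include the proof of that
inequality.
\end{remark}

\begin{remark}[Connection with Scovel and Steinwart \cite{SS}]
\label{rem_ss}
The only earlier proof of Theorem \ref{thm_main} known to us is the original
one. In full it has two stages. The first is the proof of McDiarmid's
inequality: one bounds the conditional ranges of the Doob martingale of $F$,
applies Hoeffding's lemma \cite{Hoe} to each increment, multiplies the
exponential moments, applies Markov's inequality and optimizes the exponent.
The second stage starts from four tail bounds, two of them strict variants
that are stated without proof. It locates $\E U$ under each hypothesis
\cite[Lem.~6.1]{SS}, bounds each error as a function of $b$
\cite[Lem.~6.2]{SS}, and inverts these bounds.

Here the first stage becomes the estimates (\ref{eq_mean}) and
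(\ref{eq_entropy}) and their sum. Of these, (\ref{eq_entropy}) is about as
much work as Hoeffding's lemma. We decompose the event and leave $F$ intact,
so (\ref{eq_mean}) follows from the definition of $D^F_j$, and the sum
produces the radius $r_t$ with nothing to optimize or invert. The second
stage becomes the triangle inequality (\ref{eq_two}), which serves for both
errors. Strictness needs no variant of the concentration bound, because a
function that is less than $b$ on an event has mean less than $b$ there.
\end{remark}

\begin{remark}[Connection with Marton \cite{Mar86,Mar96}]
\label{rem_marton}
Conditioning on an event and measuring the effect by relative entropy is
Marton's idea, and Theorem \ref{thm_conc} follows from her transportation
inequality. See \cite[Ch.~8]{BLM}, or \cite[Sec.~II-B]{EVG} for a recent
summary. That route, which is the closest to ours, forms the conditional law
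of each coordinate given the earlier ones, couples it maximally with $\mu_j$,
assembles these couplings, and averages Pinsker's inequality over the
conditional laws. We avoid the conditional laws and the coupling by
subtracting consecutive marginal densities.

The ingredients we keep are classical. Inequality (\ref{eq_entropy}) is
Pinsker's inequality for two consecutive densities, and its derivation is a
standard variant of the weighted Cauchy--Schwarz argument of Kemperman
\cite{Kem}. Summing it over $j$ is the chain rule for entropy. The resulting
bound (\ref{eq_sum}) is a martingale analogue of Chang's lemma, whose
entropic proofs \cite{IMR,HL} follow the same pattern. Our contribution is
the arrangement of these ingredients into a direct proof of Theorem
\ref{thm_main}.
\end{remark}

\section{Proofs}
\label{sec_proofs}

\begin{proof}[Proof of Theorem \ref{thm_conc}]
Put $w_m:=1_A/\PR(A)$, and for $j=m,\dots,1$ put
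\[
 w_{j-1}:=\int w_j\,d\mu_j(x_j),\qquad \Delta_j:=w_j-w_{j-1}.
\]
The $w_j$ are bounded and nonnegative, $\E w_j=1$, and $w_0=1$. On every
$j$-line, $w_{j-1}$ is constant and $\Delta_j$ has $\mu_j$-integral zero. We
use this fact twice.

First, on each $j$-line $F$ is within $\frac12D^F_j$ of a constant, and
subtracting that constant from $F$ does not change
$\int F\Delta_j\,d\mu_j$. Integrating over the other coordinates gives
\begin{equation}
\label{eq_mean}
 |\E(F\Delta_j)|\le\tfrac12 D^F_j\,\E|\Delta_j|.
\end{equation}

Second, let $\phi(u):=u\log u$, with the conventions $\phi(0)=0$ and $0/0=0$.
On a $j$-line where $w_{j-1}>0$, Taylor's formula gives
\[
 \phi(w_j)-\phi(w_{j-1})
 =\phi'(w_{j-1})\Delta_j
  +\int_0^1(1-t)\frac{\Delta_j^2}{w_{j-1}+t\Delta_j}\,dt,
\]
including where $w_j=0$, and the linear term integrates to zero along the
line. On a $j$-line where $w_{j-1}=0$, we have $w_j=0$ almost everywhere, so
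such lines contribute nothing. Hence, by Tonelli's theorem,
\begin{equation}
\label{eq_entropy}
 \E\phi(w_j)-\E\phi(w_{j-1})
 =\int_0^1(1-t)\,\E\frac{\Delta_j^2}{w_{j-1}+t\Delta_j}\,dt
 \ge\tfrac12\bigl(\E|\Delta_j|\bigr)^2.
\end{equation}
The last step is the Cauchy--Schwarz inequality, since the denominator is
nonnegative and has mean $1$.

Now sum over $j$. As $\phi(w_0)=0$, (\ref{eq_entropy}) telescopes to
\begin{equation}
\label{eq_sum}
 \sum_j\bigl(\E|\Delta_j|\bigr)^2\le2\,\E\phi(w_m)=2\log\PR(A)^{-1}.
\end{equation}
As $\sum_j\Delta_j=w_m-1$, we obtain from (\ref{eq_mean}), the
Cauchy--Schwarz inequality and (\ref{eq_sum}) that
\[
 \bigl|\E(F\mid A)-\E F\bigr|=\Bigl|\sum_j\E(F\Delta_j)\Bigr|
 \le\frac12\sum_jD^F_j\,\E|\Delta_j|
 \le\frac{\cD_F}{2}\sqrt{2\log\PR(A)^{-1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Write $U=F(X)$ with $\cD_F\le\cD$, and give the domains of $F$ and $F'$ the
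laws of $X$ and $Y$. Let $A$ and $B$ be events in these domains, and let
$0<s,t<1$. Since $\E F=\E F'$, Theorem \ref{thm_conc} and the triangle
inequality give
\begin{equation}
\label{eq_two}
 \bigl|\E(F\mid A)-\E(F'\mid B)\bigr|\le r_s+r'_t
 \qquad\text{if }\PR(A)\ge s\text{ and }\PR(B)\ge t.
\end{equation}

If $U\in\cH^\cD_a$, take $A=\{F\ge a\}$ and $B=\{F'<b\}$, so that
$\PR(A)\ge p$ and $\PR(B)=\theta_1(U)$. Unless $\PR(B)=0$, the two
conditional means differ by more than $a-b\ge r_p+r'_{\delta_1}$. So
(\ref{eq_two}) forces $\theta_1(U)<\delta_1$.

If $U\in\cK^\cD_{a'}$, take $A=\{F<a'\}$ and $B=\{F'\ge b\}$, so that
$\PR(A)>1-p$ and $\PR(B)=\theta_2(U)$. Unless $\PR(B)=0$, the two conditional
means differ by more than $b-a'\ge r_{1-p}+r'_{\delta_2}$. So (\ref{eq_two})
forces $\theta_2(U)<\delta_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_vc}]
Let $Y$ list all components of all the copies of $X$. By linearity
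$\E F'=\E U$. Changing the $j$-th component of a copy used for $F_i$ changes
$F'$ by at most $D_j^{F_i}/n_i$. Hence
$\cD_{F'}^2\le\sum_i n_i\,\cD_{F_i}^2/n_i^2\le\cD'^2$.
\end{proof}

\end{document}
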